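\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Psub}{P_{\mathrm{sub}}}
\newcommand{\Pfull}{P_{\mathrm{full}}}

\title{A scaling proof for selective inference with groups of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Loftus and Taylor that,
after model selection, the length of a null projection of a Gaussian
outcome has a truncated $\chi$ distribution and yields an exact
$p$-value. All of the distribution theory in the argument is replaced
by one linear change of variables. The selection rule is arbitrary,
and the linear model may be misspecified. The same change of variables
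gives the truncated $F$ test for unknown $\sigma^2$, under the
stronger null hypothesis which that test requires.
\end{abstract}

\section{Introduction}

When a group of predictors is chosen because it fits the outcome well,
its classical test statistic tends to be large even if the group has
no effect. A remedy is to calibrate the test conditionally on the
selected model \citep{fithian,lee}.

For groups of variables this was done by \citet[Theorem~3.1]{lt}. They
showed that the usual $\chi$ statistic, given the selected model and
the remaining coordinates of the data, has its classical null
distribution truncated to the values at which the same model would be
selected. The present work derives their theorem from the fact that
stretching $r$ coordinates by a factor $t$ multiplies volume by $t^r$.

\subsection{A two-group example}

Split $y\sim N(\mu,I_4)$ into two pairs of coordinates, with lengths
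$T_1>T_2$, and test whether the longer pair has mean zero. The naive
$p$-value is $e^{-T_1^2/2}$. When $\mu=0$ it is the minimum of two
independent uniform variables, and falls below $0.05$ with probability
$0.0975$. If we rescale the selected pair, it stays selected as long
as its length exceeds $T_2$. Truncating to $(T_2,\infty)$ gives the
$p$-value $e^{-(T_1^2-T_2^2)/2}$, which the theorem shows to be
exactly uniform under the selected null.

\subsection{Background: earlier proofs}

Let $P$ be an orthogonal projection with $P\mu=0$. The proof of
\citet{lt} starts from three facts about the problem without
selection:
\begin{enumerate}
\item[(i)] $Py$ and $(I-P)y$ are independent;
\item[(ii)] the length and the direction of $Py$ are independent;
\item[(iii)] $\|Py\|_2/\sigma$ has a $\chi$ distribution.
\end{enumerate}
These facts carry the weight of the proof. They contain the theorem
for a constant selection rule, and the general case follows by
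restricting a density. Loftus and Taylor obtain (ii) from Basu's
theorem, which calls for a complete sufficient statistic. Later
versions quote (ii) as a property of the isotropic normal distribution
\citep{gao,nakamura}. \citet[Lemma~1]{yang} work instead with the
density in polar coordinates, which also lets them treat $P\mu\neq0$.
The general theorem of \citet{sood} handles the conditioning step,
taking as input the conditional distribution before selection.

We obtain the joint law that (i)--(iii) are used to establish from a
single identity, equation~\eqref{eq:scale} below. It involves no
sufficiency or completeness, no rotation invariance, no measure on the
sphere and no nonlinear Jacobian. This is the sense in which the proof
is simpler. The original is already brief once (i)--(iii) are granted,
and we keep its conditioning step. The saving is that three separate
results and their proofs give way to one determinant.

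\subsection{The scaling framework}

For an orthogonal projection $P$ on $\RR^n$ of rank $r\geq1$, write
\[
  D_t := (I-P)+tP, \qquad t>0.
\]
This map multiplies $\|Px\|_2$ by $t$ and has determinant $t^r$.

\begin{defn}
A Borel function $W:\RR^n\to\RR^k$ is $P$-invariant if $W(D_tx)=W(x)$
for all $x\in\RR^n$ and $t>0$.
\end{defn}

The residual $(I-P)x$ and the direction $Px/\|Px\|_2$ are both
$P$-invariant. Throughout, a ratio is set to zero where its
denominator vanishes.

The idea of using homogeneity of volume is classical. It underlies the
construction of polar coordinates in \citet[Theorem~2.49]{folland} and
the cone measure of convex geometry \citep[see][Section~2]{barthe}.
The radial density of \citet{yang} has the same origin, and theirs is
the closest argument we know in selective inference. The independence
of scale-invariant statistics from a sum of gamma variables goes back
to \citet{pitman}. Our contribution is to scale only the tested
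subspace, inside the full data space, so that the residual and the
direction are handled together and never need to be separated.

\section{Scaling with groups}

The outcome is $y\sim N(\mu,\sigma^2I)$ in $\RR^n$, with $\sigma>0$.
We write $f_r(t)\propto t^{r-1}e^{-t^2/2}$, $t>0$, for the $\chi_r$
density.

\begin{lem}
\label{lem:scale}
If $P\mu=0$, then $T:=\|Py\|_2/\sigma$ has density $f_r$ and is
independent of $W(y)$ for every $P$-invariant $W$.
\end{lem}

\begin{proof}
Since $P\mu=0$, Pythagoras' theorem shows that the density of $y$ is
$h(x)e^{-T(x)^2/2}$, where
$h(x)\propto\exp(-\|(I-P)x-\mu\|_2^2/2\sigma^2)$ is $P$-invariant. Fix
a Borel set $B$. The map $D_t$ carries $\{W\in B,\,T\leq1\}$ onto
$\{W\in B,\,T\leq t\}$, so
\begin{equation}
  \label{eq:scale}
  V(t):=\int_{\{W\in B,\ T\leq t\}}h(x)\,dx \;=\; t^r\,V(1),
\end{equation}
with $V(1)\leq e^{1/2}$. Restoring the factor $e^{-T^2/2}$ gives
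\[
  \PP(W\in B,\ T\in dt)=e^{-t^2/2}\,dV(t)
  =rV(1)\,t^{r-1}e^{-t^2/2}\,dt .
\]
This is a multiple of $f_r(t)\,dt$, and integrating over $t$ shows
that the multiple is $\PP(W\in B)$.
\end{proof}

\subsection{Linear model and null hypothesis}
\label{sec:null}

A selection rule is a Borel map $M$ from $\RR^n$ to a countable set of
models. Grouped forward stepwise is one example, with the number of
steps either fixed or chosen by AIC or BIC. Conditioning on a model
$A$ means conditioning on the event $\{M(y)=A\}$, and we discard
models for which this event has probability zero.

In regression, $A$ lists groups of columns of a fixed matrix $X$. For
a group $g$ in $A$, let $\Pfull$ and $\Psub$ project onto the column
spaces of $X_A$ and $X_{A\setminus g}$. The hypothesis of \citet{lt}
is
\[
  H_0(A,g):\quad (\Pfull-\Psub)\mu=0 .
\]
It says that group $g$ adds nothing to the best linear approximation
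of $\mu$, and it does not require $\mu$ to lie in the span of $X_A$.

\section{Truncated $\chi$ significance test}

We now prove Theorem~3.1 of \citet{lt}. The test of $H_0(A,g)$ with
known $\sigma$ is the case $P_A=\Pfull-\Psub$.

\begin{thm}
\label{thm:chi}
Let $P_A$ be an orthogonal projection of rank $r\geq1$, determined by
the model $A$, with $P_A\mu=0$. Put
\[
  T:=\frac{\|P_Ay\|_2}{\sigma},\qquad
  u:=\frac{P_Ay}{\|P_Ay\|_2},\qquad
  z:=y-P_Ay,
\]
and $M_A:=\{t\geq0: M(z+\sigma tu)=A\}$. Given $(A,z,u)$, the law of
$T$ is $\chi_r$ truncated to $M_A$, and
\begin{equation}
  \label{eq:pvalue}
  T\chi:=\frac{\int_{M_A\cap[T,\infty)}f_r(t)\,dt}
              {\int_{M_A}f_r(t)\,dt}\sim U[0,1].
\end{equation}
\end{thm}

\begin{proof}
Fix $A$, and use the matrix $P_A$ to define $T$ and $W:=(z,u)$ for
every $y$, whether or not $A$ is selected. By Lemma~\ref{lem:scale},
$(W,T)$ has law $Q(dw)f_r(t)\,dt$, where $Q$ is the law of $W$. Since
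$y=z+\sigma Tu$, the selection event is $\{T\in M_A(W)\}$. Given this
event, the law of $(W,T)$ is therefore proportional to
\[
  Q(dw)\,\mathbf 1\{t\in M_A(w)\}\,f_r(t)\,dt .
\]
Its marginal in $w$ is proportional to $m(w)Q(dw)$, where
$m(w):=\int_{M_A(w)}f_r(t)\,dt$. Hence $m(W)>0$ almost surely given
$A$, and dividing by the marginal leaves the conditional density
$\mathbf 1\{t\in M_A(w)\}f_r(t)/m(w)$, as claimed.

Let $S$ be the survival function of this density, so that
$T\chi=S(T)$. It is continuous and nonincreasing, from $1$ to $0$. For
$0<\alpha<1$ the set $\{S\leq\alpha\}$ is thus a half-line
$[t_\alpha,\infty)$, whose conditional probability is
$S(t_\alpha)=\alpha$.
\end{proof}

The set $\{(w,t):t\in M_A(w)\}$ is Borel, so Tonelli's theorem
justifies the integrations above and makes $m$ and $T\chi$ measurable.
Averaging over $(z,u)$ shows that $T\chi$ is uniform given $A$ alone,
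which is exact control of the selective type 1 error. If the
hypotheses hold for every $A$, averaging over $A$ shows that $T\chi$
is also uniform unconditionally. The quadratic description of the
selection event in \citet{lt} is needed only to compute $M_A$.

\section{Truncated $F$ significance test}

For unknown $\sigma^2$, set $P_\Delta:=\Pfull-\Psub$ and
$P_2:=I-\Pfull$, with ranks $d_1,d_2\geq1$, and let $c:=d_1/d_2$. We
use the decomposition of \citet{gross} and \citet{lt}:
\begin{gather*}
  T:=\frac{\|P_\Delta y\|_2^2}{c\,\|P_2y\|_2^2},\qquad
  z:=\Psub y,\qquad \rho:=\|y-z\|_2,\\
  v_\Delta:=\frac{P_\Delta y}{\|P_\Delta y\|_2},\qquad
  v_2:=\frac{P_2y}{\|P_2y\|_2},\qquad
  y(t):=z+\rho\,\frac{\sqrt{ct}\,v_\Delta+v_2}{\sqrt{1+ct}} .
\end{gather*}
Almost surely $1+cT=\rho^2/\|P_2y\|_2^2$, and hence $y=y(T)$.

\begin{thm}
\label{thm:F}
Suppose $P_\Delta\mu=P_2\mu=0$, and put $M_A:=\{t\geq0:M(y(t))=A\}$.
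Given $(A,\rho,z,v_\Delta,v_2)$, the law of $T$ is $F_{d_1,d_2}$
truncated to $M_A$. Under the same conditioning the $p$-value $T_F$,
defined by \eqref{eq:pvalue} with the $F_{d_1,d_2}$ density in place
of $f_r$, is uniform on $[0,1]$.
\end{thm}

\begin{proof}
Fix $A$ as before. Write $Z:=(z,v_\Delta,v_2)$,
$T_1:=\|P_\Delta y\|_2/\sigma$ and $T_2:=\|P_2y\|_2/\sigma$. Since
$(Z,T_2)$ is $P_\Delta$-invariant and $Z$ is $P_2$-invariant,
Lemma~\ref{lem:scale} shows that $T_1\sim\chi_{d_1}$,
$T_2\sim\chi_{d_2}$ and $Z$ are independent. So
$T=(T_1^2/d_1)/(T_2^2/d_2)$ has the $F_{d_1,d_2}$ law and is
independent of $Z$. Since $(Z,T)$ is $(P_\Delta+P_2)$-invariant, the
lemma also makes $\rho$ independent of $(Z,T)$. Thus $T$ is
independent of $W:=(\rho,Z)$. Up to a null set the selection event is
$\{T\in M_A(W)\}$, and the proof of Theorem~\ref{thm:chi} applies with
the $F_{d_1,d_2}$ density in place of $f_r$.
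\end{proof}

\subsection{The null hypothesis for $T_F$}

Theorem~4.1 of \citet{lt} is stated under $H_0(A,g)$ alone, that is,
without the condition $P_2\mu=0$. The need for the stronger null was
pointed out by \citet[Section~3.2]{chenbien}, whose Theorem~3.9 is
Theorem~\ref{thm:F} in the setting of outlier removal; see also
\citet{yun}.

A small example confirms that the condition cannot be dropped. Take
$n=2$, $\sigma=1$, a single group $X=(1,0)^T$, and $\mu=(0,\lambda)^T$
with $\lambda>0$. Then $H_0(A,g)$ holds for $A=\{g\}$, and
$T=y_1^2/y_2^2$. One step of forward stepwise always selects $g$, so
$M_A=[0,\infty)$. As $\lambda\to\infty$ we have $T\to0$ and $T_F\to1$
in probability, so $T_F$ is not uniform for large $\lambda$.
Theorem~\ref{thm:chi} is unaffected, since it places no condition on
$(I-P_A)\mu$.

\end{document}
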